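# The High-Order Bias of SCAFFOLD Is a Metric: Backward Error Analysis to All Orders in the Round Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward error analysis describes an optimizer through a modified loss. Lim, Kim and Moon (2025) used it to show that SCAFFOLD cancels the leading bias of FedAvg. They also found a remainder of higher order in the round length $h=E\eta$, and left its form open. We ask what this remainder is, and whether it changes the minima that SCAFFOLD prefers.

For many local epochs on a manifold of minima, we sum the terms of all orders in $h$, with non-convex and non-IID clients. For the usual control variates (Option II), these terms add no regularizer. They replace the Euclidean metric by an explicit function of the client Hessians. This metric is positive definite whenever the method is stable, and it can only speed up the decrease of the first-order regularizer. For control variates computed from exact gradients (Option I), the conclusion fails. The slow motion can then be any vector field, and the method can even converge to a strict maximum of the loss.

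## 1 Introduction

In federated learning, clients train copies of a model on their own data and a server combines the results. FedAvg (McMahan et al. 2017) combines them by averaging, and on non-IID data it is biased because the clients move apart during a round. SCAFFOLD (Karimireddy et al. 2020) corrects each local gradient with a control variate. Option I obtains the control variate from an extra gradient evaluation, while the cheaper Option II obtains it from the local update itself.

Convergence rates do not say which of many minima a method selects. Implicit regularization addresses this question (Barrett and Dherin 2021; Smith et al. 2021). For SCAFFOLD with $E$ local steps of size $\eta$, Lim, Kim and Moon (2025) derived the modified loss

$$\mathcal L+\tfrac{\eta}{4}\|\nabla\mathcal L\|^2+\eta R, \tag{1}$$

where $4R$ is the variance of the mini-batch gradients within a client, averaged over clients. The derivation needs $E\eta\ll1$. At the next order they found a further deviation, which they proposed as a limitation of variance reduction. They did not determine its effect on the modified loss.

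The question matters because the regularizer in (1) has size $\eta$, while the next term has size $(E\eta)^2$. With many local epochs, the second is far larger. One would expect (1) to lose its meaning. We show that this depends on how the control variates are updated.

**Contributions.**

- We identify the second-order term. It preconditions $\nabla\mathcal L$ by the variance of the client Hessians (Theorem 1).
- Our main result sums all orders in $E\eta$ for Option II. On a manifold of minima, the method follows the gradient flow of the same $R$ in an explicit metric (Theorem 2). We give three conditions for the stability this requires, one with an optimal constant (Theorem 3).
- We find the corresponding flow for gradient-based control variates and show that it can be arbitrary (Theorem 4). Option I can also converge to a strict maximum, whereas strict saddles and maxima are linearly unstable for Option II (Theorem 5).

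## 2 Related Work

**Convergence of SCAFFOLD on non-IID data.** Karimireddy et al. (2020) proved rates that do not depend on gradient heterogeneity, and Tovmasyan et al. (2026) give sharp rates under Hessian similarity. Mangold et al. (2025) and Tang and Peng (2026) study the stationary bias caused by sampling noise. Khandelwal, Crawshaw and Liu (2026) relate the difficulties of SCAFFOLD to the edge of stability. To our knowledge, none of these works describes its motion along a manifold of minima.

**Implicit regularization.** Dandi, Barba and Jaggi (2022) and Lim, Kim and Moon (2025) study federated methods through truncated expansions in $E\eta$. Charles and Rush (2022) show that the FedAvg update need not be a gradient field. The idea that stale information acts like momentum appears in Mitliagkas et al. (2016).

Our reduction to a flow on the minima follows the approach of Katzenberger (1991) and Li, Wang and Arora (2022). The closest result is by Gu et al. (2023), who keep $E\eta$ fixed as $\eta\to0$ and find the slow dynamics of Local SGD. Their clients share one data distribution and carry no control variates. We use their scaling with non-IID clients, and with the reshuffled mini-batches of Smith et al. (2021). The metric we find is Euclidean for identical clients, so it is an effect of heterogeneity.

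## 3 Backward Error Analysis

### The idea of backward error analysis near minima

Suppose an optimizer follows the gradient flow of $\mathcal L+\eta R$, and the minima of $\mathcal L$ form a manifold $\Gamma$. The parameter first approaches $\Gamma$. It then moves along $\Gamma$ at speed $O(\eta)$ and decreases $R$.

This slow motion exposes the implicit regularizer. It can also be computed without expanding in $E\eta$, because the clients of SCAFFOLD hardly move during a round near $\Gamma$.

### Backward error analysis for SCAFFOLD

**Notations.** All $m$ clients take part in every round, and $\langle\cdot\rangle$ denotes the average over clients. Client $j$ has $K$ smooth mini-batch losses $\mathcal L_{jk}$ with mean $\mathcal L_j$. We write

$$\mathcal L=\langle\mathcal L_j\rangle,\qquad H_j=\nabla^2\mathcal L_j,\qquad H=\langle H_j\rangle,\qquad D_j=H_j-H,\qquad V=\langle D_j^2\rangle,$$

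$$R_j=\frac1{4K}\sum_{k=1}^K\|\nabla\mathcal L_{jk}-\nabla\mathcal L_j\|^2,\qquad R=\langle R_j\rangle .$$

A round has $a$ local epochs, so $E=aK$. Its length is $h=E\eta$.

The state is $Z=(\omega,\lambda_1,\dots,\lambda_m)$. Here $\lambda_j=c_j-c$ is the client control variate minus the server control variate, so $\langle\lambda_j\rangle=0$. Client $j$ starts at $\omega$ and takes steps

$$y\leftarrow y-\eta\,(\nabla\mathcal L_{jk}(y)-\lambda_j),$$

using a fresh uniformly random order of its mini-batches in each epoch. It returns $y_j$, and the server sets $\omega^+=\langle y_j\rangle$. We consider three rules for the corrections:

$$\begin{aligned}
\text{Option II:}\quad&\lambda_j^+=\lambda_j-(y_j-\omega^+)/h,\\
\text{Option I:}\quad&\lambda_j^+=\nabla\mathcal L_j(\omega)-\nabla\mathcal L(\omega),\\
\text{Fresh:}\quad&\lambda_j^+=\nabla\mathcal L_j(\omega^+)-\nabla\mathcal L(\omega^+).
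\end{aligned}$$

Lim, Kim and Moon derive (1) for Option I and use the fresh rule for their high-order calculation. We assign the rules a *lag*: $\tau=\frac12$ for Option II, $\tau=1$ for Option I, and $\tau=0$ for the fresh rule.

As $a\to\infty$ with $K$ and $h$ fixed, a local run tends to the time-$h$ flow of $\dot y=-\nabla\mathcal L_j(y)+\lambda_j$. Let $F$ be the map $Z\mapsto Z^+$ obtained from these flows.

**Theorem 1.** *Consider iterates of $F$ whose parameters $\omega_t$ and initial corrections lie in a fixed bounded set. For small $h$ and all $t\ge2$, the parameter $\omega_{t+1}$ is within $O(h^4)$ of the time-$h$ flow, started at $\omega_t$, of*

$$\dot\omega=-\Big(I+\big(\tfrac16+\tfrac\tau2\big)h^2\,V(\omega)\Big)\nabla\mathcal L(\omega). \tag{2}$$

**Hessian dispersion.** The second-order term is thus a positive semidefinite preconditioner. It vanishes at stationary points and never lowers the instantaneous rate of descent. It also vanishes for identical clients. This corrects the expression in the appendix of Lim, Kim and Moon, whose leading part contains $H^2$ in place of $V$.

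## 4 High-order Terms in the Implicit Regularizer

From now on $h$ is fixed and need not be small. Let $\Gamma$ be a smooth submanifold of stationary points of $\mathcal L$ on which $H\succeq0$ and $\ker H(\omega)=T_\omega\Gamma$. The client gradients need not vanish on $\Gamma$, and the client Hessians may be indefinite.

Each $\omega\in\Gamma$ gives a fixed point $Z(\omega)=(\omega,(\nabla\mathcal L_j(\omega))_j)$ of $F$, which we call a *rest state*. Moving along $\Gamma$ accounts for $\dim\Gamma$ eigenvalues of $DF(Z(\omega))$ equal to one. A rule is *stable at $\omega$* if all the remaining eigenvalues have modulus less than one.

Define the functions

$$p(\xi)=\frac{1-e^{-\xi}}{\xi},\qquad \gamma(\xi)=\frac{1-\xi}{p(\xi)}=\frac{\xi(1-\xi)}{1-e^{-\xi}},\qquad p(0)=\gamma(0)=1,$$

and the symmetric matrix

$$G(\omega)=\frac1m\sum_{j=1}^m\gamma\big(hH_j(\omega)\big). \tag{3}$$

**Theorem 2.** *Fix $K$ and $h>0$, and use Option II.*

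*(i) If the method is stable at $\omega\in\Gamma$, then $0<v^\top Gv\le\|v\|^2$ for every nonzero $v\in T_\omega\Gamma$. Equality holds exactly when $H_jv=0$ for all $j$.*

*(ii) Let $\bar\omega(s)$, $0\le s\le S$, be a path of stable points that follows the gradient flow of $R|_\Gamma$ in the metric $G$:*

$$\dot{\bar\omega}\in T_{\bar\omega}\Gamma,\qquad G\,\dot{\bar\omega}+\nabla R\ \perp\ T_{\bar\omega}\Gamma. \tag{4}$$

*There are constants $c,C>0$ with the following property. Run SCAFFOLD with $\eta=h/(aK)$ from a state within distance $\rho_0$ of $Z(\bar\omega(0))$. If $\delta\in(0,1)$ and $\rho_0+\eta/\sqrt\delta\le c$, then with probability at least $1-\delta$,*

$$\max_{t\le S/(h\eta)}\|\omega_t-\bar\omega(th\eta)\|\le C\big(\rho_0+\eta/\sqrt\delta\big).$$

The theorem also covers any initialization, including zero control variates, from which the iterates of $F$ converge to a stable rest state. One applies it after a large fixed number of rounds.

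**The regularizer is unchanged.** The equilibria of (4) are the critical points of $R|_\Gamma$. A nondegenerate equilibrium attracts exactly when it is a local minimum. Among stable points, the candidates that Option II can select are therefore the same for every $h$. The round length affects the route, and so may affect which candidate is reached.

The regularizer of centralized SGD on $\Gamma$ is $R+\frac14\langle\|\nabla\mathcal L_j\|^2\rangle$ (Smith et al. 2021). The difference between the two regularizers is already present at first order, and longer rounds add nothing to it.

**High-order terms speed up regularization.** By part (i), the flow satisfies

$$\tfrac{d}{ds}R\le-\|\nabla_\Gamma R\|^2 .$$

The right side is the rate that (1) predicts at the same point. Since $\gamma(\xi)=1-\frac\xi2-\frac5{12}\xi^2+O(\xi^3)$, we have $G=I-\frac5{12}h^2V+O(h^3)$ on $T_\omega\Gamma$. This agrees with Theorem 1.

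**Where the metric comes from.** Suppose the server moves by $v$ per round. Each correction must then change by $H_jv$ to keep up with its client gradient. Option II changes a correction only through disagreement with the server, so client $j$ must move by $(I-hH_j)v$.

A constant force $b$ moves that client by $h\,p(hH_j)b$. The force needed is therefore $\gamma(hH_j)v/h$. Averaging these forces cancels the corrections and leaves (3).

**Range of validity.** Let $\xi_*=1.256\ldots$ be the positive root of $e^\xi=1+2\xi$.

**Theorem 3.** *Option II is stable at $\omega\in\Gamma$ under each of the following conditions:*

- *(a) $h\max_j\|H_j\|<\xi_*$;*
- *(b) $h\max_j\|H_j-H\|\le\frac14$;*
- *(c) $H_j\succeq0$ for all $j$.*

*The constant in (a) is optimal.*

Conditions (b) and (c) allow $h\|H\|$ to be arbitrarily large, where a truncated expansion in $h$ gives no information.

### Analysis of a two-layer model

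Take weights $(w_1,w_2)$, parameters $0<b<2$ and $\sigma>0$, and the losses

$$\mathcal L_{jk}=\tfrac12\big(w_1w_2-1-(-1)^jb-(-1)^k\sigma\big)^2,\qquad j,k\in\{1,2\}.$$

Then $\Gamma=\{w_1w_2=1\}$, and $R=\frac{\sigma^2}4(w_1^2+w_2^2)$ favors balanced layers. At $(1,1)$ the client Hessians have eigenvalues $2\mp b$ in the normal direction and $\pm b$ in the tangent direction. The normal block of $DF$ is stable by Theorem 3(c).

Put $\xi=hb$. By (8) below, the tangent block has trace $1+\cosh\xi-\sinh(\xi)/\xi$, and one of its two eigenvalues is $1$. The metric is

$$G=\tfrac\xi2\big(\coth\tfrac\xi2-\xi\big).$$

The method is therefore stable exactly when $G>0$, that is, when $\xi<1.543\ldots$. Near the balanced point, the imbalance decays at rate $\sigma^2/G$. At $\xi=1.5$ this is about $18$ times the first-order prediction, while the second-order correction in (2) gives a factor of only $1.9$.

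### Limits of gradient-based control variates

The other two rules correct the gradient of $\mathcal L_j$. A client, however, responds to $\mathcal L_j+\eta R_j$, so the disagreement between the $R_j$ remains. Write

$$P_j=p(hH_j),\qquad P=\langle P_j\rangle,\qquad N=\langle hH_jP_j\rangle=I-\langle e^{-hH_j}\rangle .$$

**Theorem 4.** *For Option I and for the fresh rule, Theorem 2(ii) holds with (4) replaced by*

$$\dot{\bar\omega}\in T_{\bar\omega}\Gamma,\qquad P^{-1}\big[(I+\tau N)\,\dot{\bar\omega}+\langle P_j\nabla R_j\rangle\big]\ \perp\ T_{\bar\omega}\Gamma. \tag{5}$$

*Fix either rule, $h\in(0,\frac12]$, a smooth function $R_0>0$ on $\mathbb R^n$, and a smooth vector field $W$ on $\mathbb R^n$. There is a problem with $m=K=2$ such that:*

- *$\Gamma=\mathbb R^n\times\{0\}$, and all three rules are stable on $\Gamma$;*
- *$R|_\Gamma=R_0$;*
- *the vector field of (5) is $W$.*

*If $R_0$ is constant, there is also a single problem whose field is a positive multiple $(h/2+O(h^2))W$ for every $h\in(0,\frac12]$.*

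These rules can therefore cycle, or climb the regularizer in (1), on a problem where Option II descends it. For small $h$, the extra velocity in (5) is the tangential part of $\frac h2\langle D_j\nabla R_j\rangle+O(h^2)$. The concern of Lim, Kim and Moon about a residual bias is thus justified for the two rules they analyze. Its source on $\Gamma$ is this coupling between curvature and mini-batch variance.

The two options differ even without mini-batches.

**Theorem 5.** *Let the local steps use full gradients.*

*(i) Let $\omega$ be a stationary point of $\mathcal L$ at which $H$ has a negative eigenvalue and $\eta H_j\prec2I$ for all $j$. For every $E$, the linearization of Option II at $Z(\omega)$ has a real eigenvalue greater than one.*

*(ii) There are four quadratic clients on $\mathbb R^2$ whose mean $\mathcal L$ is strictly concave and for which the following holds. For all large $E$ and $\eta=1/E$, Option I converges to the maximizer of $\mathcal L$ from every initial state.*

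## 5 Limitation and Conclusion

Theorems 2 and 4 hold to all orders in $E\eta$ but to leading order in $\eta$, over a finite interval of slow time. They assume smooth losses, full participation, and many reshuffled epochs over a fixed set of mini-batches. Sampling with replacement produces larger noise and is not covered. Away from $\Gamma$ we identify only the second-order term. We report no experiments, and we do not claim to explain the accuracy gaps observed on deep networks.

Within this setting, the high-order bias of SCAFFOLD is determined. Option II keeps the first-order regularizer at every stable round length and changes only the metric. Rules based on exact gradients need not decrease any regularizer.

## Appendix A. The second-order term

**Proof of Theorem 1.** Put $\zeta_j=\mathcal L_j-\mathcal L$, $g=\nabla\mathcal L(\omega)$ and $r_j=\lambda_j-\nabla\zeta_j(\omega)$. For $0\le s\le h$, the local flow is

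$$\dot y_j=-\nabla\mathcal L(y_j)-\big[\nabla\zeta_j(y_j)-\nabla\zeta_j(\omega)\big]+r_j .$$

Under Option II, integrating the flow gives

$$\lambda_j^+=\frac1h\int_0^h\big(\nabla\mathcal L_j(y_j)-\langle\nabla\mathcal L_i(y_i)\rangle\big)\,ds .$$

If the $r_j$ are bounded, then $y_j=\omega+O(h)$, and all three rules give $r_j^+=O(h)$. By induction, $r_j=O(h)$ for $t\ge1$.

It follows that $y_j(s)=\omega-sg+O(h^2)$ for $t\ge1$. All three rules then give $\lambda_j^+=\nabla\zeta_j(\omega^++\tau hg)+O(h^2)$. Hence for $t\ge2$,

$$r_j=\tau hD_jg+O(h^2).$$

Let $\bar y=\langle y_j\rangle$ and $e_j=y_j-\bar y$. Then $\dot e_j=(s+\tau h)D_jg+O(h^2)$, so

$$e_j=\big(\tfrac12s^2+\tau hs\big)D_jg+O(h^3).$$

Since $\langle e_j\rangle=\langle\lambda_j\rangle=0$,

$$\dot{\bar y}=-\langle\nabla\mathcal L_j(\bar y+e_j)\rangle=-\nabla\mathcal L(\bar y)-\big(\tfrac12s^2+\tau hs\big)Vg+O(h^3).$$

Thus $\bar y(h)$ differs from the time-$h$ gradient flow of $\mathcal L$ by $-(\frac16+\frac\tau2)h^3Vg+O(h^4)$. So does the time-$h$ flow of (2). ∎

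## Appendix B. Reduction to a flow on the minima

Constants in this section may depend on $h$, $K$, the losses and a compact set of states. They do not depend on $\eta$.

**Lemma 6.** *Near any compact set of rest states, a round of each rule satisfies*

$$Z^+=F(Z)+\eta f(Z)+\varepsilon+O(\eta^2).$$

*Here $f$ is smooth and $\|\varepsilon\|\le C\eta$. Given the past, $\varepsilon$ has mean zero and second moment at most $C\eta^3$.*

*At a rest state, $DF\cdot(x,(\mu_j)_j)+f$ is obtained by applying the linearized server update to the client outputs $x+d_j$, where*

$$d_j=hP_j\,(\mu_j-H_jx-\nabla R_j). \tag{6}$$

*Proof.* The calculation for one epoch is that of Smith et al. (2021). Fix $j$, and put $g_k=\nabla\mathcal L_{jk}-\lambda_j$, $g=\nabla\mathcal L_j-\lambda_j$ and $H_{jk}=\nabla^2\mathcal L_{jk}$. An epoch in the order $\sigma$ maps $y$ to

$$y-K\eta g+\eta^2\sum_{l<k}H_{j\sigma(k)}\,g_{\sigma(l)}+O(\eta^3).$$

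The double sum has mean

$$\tfrac12K^2H_jg-\tfrac12\sum_kH_{jk}g_k=\tfrac12K^2H_jg-K\big(\tfrac12H_jg+\nabla R_j\big).$$

Let $\varphi$ be the flow of $\dot y=-g-\eta(\frac12H_jg+\nabla R_j)$. The epoch then equals $\varphi_{K\eta}(y)$, plus a centered term of size $O(\eta^2)$, plus $O(\eta^3)$.

Let $y^i$ be the model after $i$ epochs. By Gronwall's inequality these points stay within $O(\eta)$ of the flow, so the estimates are uniform. Moreover,

$$y^a-\varphi_h(\omega)=\sum_{i=1}^a\Big[\varphi_{h-iK\eta}(y^i)-\varphi_{h-iK\eta}\big(\varphi_{K\eta}(y^{i-1})\big)\Big].$$

By Taylor's theorem, each summand is a martingale difference of size $O(\eta^2)$ plus $O(\eta^3)$. There are $O(1/\eta)$ summands. The martingale part is therefore $O(\eta)$, with second moment $O(\eta^3)$, and the remainder is $O(\eta^2)$.

The point $\varphi_h(\omega)$ is smooth in $(\omega,\lambda_j,\eta)$. The new state is a smooth function of the old state and the client outputs. This gives the expansion.

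At a rest state with $\eta=0$, the local flow is constant and $g=0$. Its variation in the direction $(x,\mu_j,1)$ solves $\dot y=-H_jy+\mu_j-\nabla R_j$ with $y(0)=x$. Solving this equation gives (6). ∎

Let $\mathcal M$ be the manifold of stable rest states, which is open in the set of all rest states. Its tangent vectors are $(v,(H_jv)_j)$ with $v\in T_\omega\Gamma$. Put $J=DF$. By stability, the state space splits as $T\mathcal M\oplus\operatorname{ran}(J-I)$. The projection $\Pi$ onto the first summand is a spectral projection, and it is smooth on $\mathcal M$.

The next lemma is a standard averaging argument, included for completeness.

**Lemma 7.** *For each rule, the estimate of Theorem 2(ii) holds along any solution of $\dot{\bar Z}=\Pi f(\bar Z)/h$ in $\mathcal M$, $0\le s\le S$.*

*Proof.* Apply the tubular neighborhood theorem with the complementary bundle $\operatorname{ran}(J-I)$. Near the path, it gives a smooth retraction $\pi$ onto $\mathcal M$ such that $D\pi=\Pi$ on $\mathcal M$ and $Z-\pi(Z)\in\ker\Pi_{\pi(Z)}$.

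Write $\pi_t=\pi(Z_t)$, $n_t=Z_t-\pi_t$ and $A=J(I-\Pi)$. Stop the process when $\pi_t$ first leaves a small fixed neighborhood of the path. Since $\Pi Jn_t=0$, Lemma 6 and Taylor expansion at $\pi_t$ give

$$\begin{aligned}
n_{t+1}&=An_t+O(\|n_t\|^2+\eta),\\
\pi_{t+1}&=\pi_t+\eta\,\Pi f(\pi_t)+\Pi\varepsilon_t+O(\|n_t\|^2+\eta^2).
\end{aligned}\tag{7}$$

The matrix $A$ has spectral radius below one. The solution $Q$ of $Q=I+A^\top QA$ is therefore positive definite and smooth in the base point. In the norm defined by $Q$, the matrix $A$ is a contraction, uniformly near the path.

In one round this norm changes by a factor $1+O(\|n_t\|^2+\eta)$. For small $\rho_0$ and $\eta$, induction then gives $\|n_t\|\le C(\vartheta^t\rho_0+\eta)$ for some $\vartheta<1$, up to and including the stopping time.

Over $S/(h\eta)$ rounds, the remainders in the second line of (7) sum to $O(\rho_0^2+\eta)$. The stopped martingale $\sum\Pi\varepsilon_t$ has second moment $O(\eta^2)$. By Doob's inequality, its maximum is $O(\eta/\sqrt\delta)$ with probability at least $1-\delta$.

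On that event, (7) is a perturbed Euler scheme, and the discrete Gronwall inequality gives

$$\|\pi_t-\bar Z(th\eta)\|\le C(\rho_0+\eta/\sqrt\delta).$$

If $c$ is small, this bound rules out stopping. Adding the bound on $n_t$ completes the proof. ∎

To compute the flow we use the following description of $\Pi f$:

> $(\ast)$ $\Pi f=(v,(H_jv)_j)$, where $v$ is the unique vector in $T_\omega\Gamma$ for which some $(x,\mu)$ with $\langle\mu_j\rangle=0$ satisfies $(J-I)(x,\mu)+f=(v,(H_jv)_j)$.

## Appendix C. The metric of Option II

Write $T=T_\omega\Gamma$, $X_j=hH_j$, $\nu_j=h\mu_j$ and $q=1-p$. The function $p(\xi)=\int_0^1e^{-s\xi}ds$ is positive and strictly decreasing. In these coordinates the linearization of Option II is

$$J(x,\nu)=\big(x+\langle d_i\rangle,\ (\nu_j-d_j+\langle d_i\rangle)_j\big),\qquad d_j=P_j(\nu_j-X_jx). \tag{8}$$

**Eigenvalues.** Suppose that $z$ is not an eigenvalue of any $q(X_j)$. The equation $J(x,\nu)=z(x,\nu)$ says that $\langle d_j\rangle=(z-1)x$ and $d_j=(z-1)(x-\nu_j)$. The first equation follows from the second because $\langle\nu_j\rangle=0$. The second is equivalent to $\nu_j=\psi_z(X_j)x$, where

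$$\psi_z(\xi)=\xi+\frac{(z-1)(1-\xi)}{z-q(\xi)}=1-\frac{(1-\xi)\,p(\xi)}{z-q(\xi)}. \tag{9}$$

Hence $z$ is an eigenvalue of $J$ exactly when $M(z)=\langle\psi_z(X_j)\rangle$ is singular.

Since $q<1$, the matrix $M(z)$ is real, symmetric and continuous for $z\in[1,\infty)$. It satisfies

$$M(z)=hH+(z-1)G+O((z-1)^2)\ \text{ as }z\downarrow1,\qquad M(z)\to I\ \text{ as }z\to\infty. \tag{10}$$

**Lemma 8.** *Option II is stable at $\omega$ if and only if $G$ is positive definite on $T$ and $J$ has no eigenvalue $z\ne1$ with $|z|\ge1$.*

*Proof.* The eigenvalue $1$ has multiplicity above $\dim\Gamma$ exactly when some $(x,\nu)$, not tangent to the rest states, satisfies $(J-I)(x,\nu)=(v,(X_jv)_j)$ with $v\in T$. By (8), this equation means $d_j=(I-X_j)v$, or equivalently

$$\nu_j=X_jx+\gamma(X_j)v.$$

The constraint $\langle\nu_j\rangle=0$ becomes $hHx+Gv=0$. Its solutions with $v=0$ are exactly the tangent vectors. Since $\operatorname{ran}H=T^\perp$, a solution with $v\ne0$ exists exactly when the form $G$ is degenerate on $T$. This proves sufficiency.

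Conversely, suppose the method is stable. Then $M(z)$ is nonsingular for all real $z>1$. It tends to $I$, so it is positive definite for all such $z$. Letting $z\downarrow1$ in (10) gives $v^\top Gv\ge0$ on $T$. The form is nondegenerate by the first paragraph, so it is positive definite. ∎

**Lemma 9.** *For real $\xi\ne0$, we have $1-\frac\xi2-\xi^2\le\gamma(\xi)<1-\frac\xi2$.*

*Proof.* Let $\rho=\frac\xi2\coth\frac\xi2-1$, so that $0\le\rho\le\min(\xi^2/12,|\xi|/2)$. Since $1/p=1+\frac\xi2+\rho$,

$$\gamma(\xi)=1-\tfrac\xi2-\tfrac{\xi^2}2+(1-\xi)\rho .$$

The lower bound follows from $(1-\xi)\rho\ge-|\xi|\rho\ge-\xi^2/2$.

For the upper bound it suffices to show $(1+|\xi|)\rho<\xi^2/2$. For $|\xi|<5$, use $\rho\le\xi^2/12$. For $|\xi|\ge5$, use

$$\rho=\frac{|\xi|}2-1+\frac{|\xi|}{e^{|\xi|}-1}\le\frac{|\xi|-1}2. \qquad∎$$

For $v\in T$ we have $Hv=0$. Lemma 9 and the spectral theorem therefore give

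$$\|v\|^2-h^2v^\top Vv\le v^\top Gv\le\|v\|^2, \tag{11}$$

with equality on the right exactly when every $H_jv$ vanishes.

**Proof of Theorem 2.** Part (i) follows from Lemma 8 and (11).

For part (ii), condition $(\ast)$ reads

$$\langle d_j\rangle=v,\qquad -(d_j-v)/h=H_jv,$$

with $d_j$ given by (6). Hence $d_j=(I-hH_j)v$. Multiplying by $P_j^{-1}$ gives

$$\gamma(hH_j)\,v=h(\mu_j-H_jx-\nabla R_j).$$

Averaging over the clients yields $Gv+h\nabla R=-hHx$, which is orthogonal to $T$. So $v/h$ solves (4), and by part (i) it is the only solution. Lemma 7 completes the proof. ∎

## Appendix D. Stability of Option II

**Proof of Theorem 3.** We check the two conditions of Lemma 8. Throughout, $|z|\ge1$ and $z\ne1$. Parts (a) and (c) use the positive-real argument of control theory, and part (b) uses a small-gain argument.

*(a)* Since $p(-\xi_*)=2$, we have $|q(\xi)|<1$ for $|\xi|<\xi_*$. Also, $\operatorname{Re}\frac1{1-w}\ge\frac12$ whenever $|w|\le1$ and $w\ne1$. By (9),

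$$\frac z{z-1}M(z)=\frac{hH}{1-1/z}+\Big\langle(I-X_j)\big(I-q(X_j)/z\big)^{-1}\Big\rangle .$$

As $H\succeq0$, the Hermitian part of this matrix is at least $\langle\chi(X_j)\rangle$, where

$$\chi(\xi)=\frac\xi2+(1-\xi)\operatorname{Re}\frac1{1-q(\xi)/z}.$$

For $-\xi_*<\xi\le1$ we get $\chi\ge\frac12$. For $1<\xi<\xi_*$ the real part is at most $1/p(\xi)$, so

$$\chi(\xi)\ge\xi\Big(\frac12-\frac{\xi-1}{1-e^{-\xi}}\Big)\ge\xi\Big(\frac12-\frac{0.26}{0.63}\Big)>0 .$$

Thus $M(z)$ is nonsingular. The bounds on $\chi$ also hold at $z=1$, where $\chi=\frac\xi2+\gamma$. They give $G+hH/2\succ0$, so $G$ is positive definite on $T$.

For optimality, take five scalar quadratic clients with $X_j=-\xi_*,-\xi_*,\xi_*,\xi_*,\xi_*$. Their mean is strictly convex. The vector $x=0$, $\nu=(1,-1,0,0,0)$ has eigenvalue $q(-\xi_*)=-1$.

*(b)* Positivity of $G$ on $T$ follows from (11). Let $(x,\nu)$ satisfy $J(x,\nu)=z(x,\nu)$. We show that it is zero.

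Put $X=hH$, $\Delta_j=X_j-X$ and $\kappa=\frac14$. On $[0,1]$, let $y_j$ solve $\dot y_j=-X_jy_j+\nu_j$ with $y_j(0)=x$. Set $\bar y=\langle y_j\rangle$, $e_j=y_j-\bar y$ and $n_j=\nu_j-\Delta_jx$. Then

$$\dot{\bar y}=-X\bar y-\langle\Delta_ie_i\rangle,\qquad \dot e_j=-Xe_j+n_j-\Delta_j(\bar y-x)-\big(\Delta_je_j-\langle\Delta_ie_i\rangle\big).$$

Measure families indexed by $j$ in the root-mean-square norm. Put $A=\sup_s\|\bar y(s)-x\|$ and $B=\sup_s\|(e_j(s))_j\|$. Since $X\succeq0$, variation of constants gives

$$\begin{aligned}
\bar y(s)&=e^{-sX}x+k(s),&\|k(s)\|&\le\kappa B,\\
e_j(s)&=s\,p(sX)\,n_j-k_j(s),&\|(k_j(s))_j\|&\le\kappa(A+B).
\end{aligned}$$

The eigenvalue equations are $\bar y(1)=zx$ and $(z-1)\nu_j=-e_j(1)$. They become

$$(z-e^{-X})x=k(1),\qquad (z-q(X))\,n_j=k_j(1)-\Delta_j(\bar y(1)-x).$$

For $\xi\ge0$ and $s\in[0,1]$,

$$1-e^{-s\xi}\le|z-e^{-\xi}|,\qquad s\,p(s\xi)\le p(\xi)\le|z-q(\xi)|.$$

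The first inequality gives $A\le2\kappa B$. The second gives

$$B\le2\kappa(A+B)+\kappa A\le(2\kappa+6\kappa^2)B=\tfrac78B.$$

Thus $A=B=0$. Since $z\ne1$, the eigenvalue equations force $x=0$ and $\nu=0$.

*(c)* If $v\in T$, then $H_jv=0$ for all $j$, so $Gv=v$.

For $\xi\ge0$ we have $0\le q<1$. The number $p/(z-q)$ lies in the closed disc with diameter $[-p/(1+q),1]$ and differs from $1$. Its real part therefore lies in $[-p,1)$. The second form of (9) now gives $\operatorname{Re}\psi_z(\xi)>0$. This is immediate for $\xi\le1$, and for $\xi>1$ it follows from $(\xi-1)p(\xi)<1$. So $M(z)$ has positive definite Hermitian part and is nonsingular. ∎

## Appendix E. Gradient-based control variates

After the first round, the linearized parameter obeys

$$\begin{aligned}
x_{t+1}&=(I-N)x_t+(N-hPH)x_{t-1}&&\text{(Option I)},\\
x_{t+1}&=(I-hPH)x_t&&\text{(fresh)}.
\end{aligned}\tag{12}$$

These follow from $x_{t+1}=x_t+h\langle P_j(\mu_{j,t}-H_jx_t)\rangle$ with $\mu_{j,t}=D_jx_{t-\tau}$.

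**Proof of Theorem 4.** For both rules, the correction component of $(\ast)$ is $\mu_j=D_jx-\tau H_jv$. Substituting this into (6) and using $\langle d_j\rangle=v$ gives

$$(I+\tau N)v+h\langle P_j\nabla R_j\rangle=-hPHx .$$

Such an $x$ exists exactly when $v/h$ satisfies (5). So (5) has a unique solution at stable points, and Lemma 7 applies.

*The construction.* Let $\omega=(\theta,u,r)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, and let $Y(\theta)$ be a smooth vector field to be chosen. Define

$$\mathcal L_\pm=\tfrac12\|u\|^2+\tfrac12r^2\pm\theta^\top u,\qquad \mathcal L_{\pm,k}=\mathcal L_\pm+2(-1)^k\,r\,\phi_\pm(\theta,u),$$

$$\phi_\pm=\sqrt{R_0(\theta)}\,\exp\!\Big(\pm\frac{Y(\theta)^\top u}{2R_0(\theta)}\Big).$$

Then $\Gamma=\{u=0,\ r=0\}$ and $R_\pm=\phi_\pm^2+r^2\|\nabla\phi_\pm\|^2$. On $\Gamma$,

$$R_\pm=R_0,\qquad\nabla R_\pm=(\nabla R_0,\pm Y,0),\qquad H_\pm=\begin{pmatrix}0&\pm I\\ \pm I&I\end{pmatrix}\oplus1 .$$

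The off-diagonal blocks of any function of $H_\pm$ cancel on averaging. Hence $P$ and $N$ are diagonal.

*Stability.* For $h\le\frac12$, the eigenvalues of $hH_\pm$ lie in $[-0.31,0.81]$. Option II is therefore stable by Theorem 3(a). The diagonal entries satisfy $N_{ii}\in(-0.37,0.56)$ and $hP_{ii}\in(0,0.59)$, so the fresh rule is stable by (12).

For Option I, each $\theta$-coordinate has characteristic roots $1$ and $-N_{ii}$. Every other coordinate has characteristic polynomial

$$z^2-(1-N_{ii})z+(hP_{ii}-N_{ii}).$$

This polynomial is positive at $z=\pm1$, and its constant term lies in $(-1,1)$. Both roots are therefore inside the unit disc. Every linearized trajectory converges to a tangent vector of the rest states, which proves stability.

*The flow.* Let $p_0I$ and $\pm p_1I$ be the $(\theta,\theta)$ and $(\theta,u)$ blocks of $P_\pm$. Let $N_0I$ be the $(\theta,\theta)$ block of $N$. The number $p_1/h$ is the divided difference of $p$ at the points $h(1\pm\sqrt5)/2$. Thus $p_1<0$ and $p_1=-h/2+O(h^2)$. Also $N_0=O(h^2)$ and $1+\tau N_0>0$. Equation (5) becomes

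$$(1+\tau N_0)\,\dot\theta=-p_0\nabla R_0-p_1Y .$$

The choice $Y=-\big((1+\tau N_0)W+p_0\nabla R_0\big)/p_1$ gives $\dot\theta=W$. If $R_0$ is constant, the choice $Y=W$ gives the last claim. ∎

**Proof of Theorem 5.** With $E$ full-gradient steps, the linearizations (8) and (12) hold with

$$P_j=\frac1E\sum_{k=0}^{E-1}(I-\eta H_j)^k,\qquad N=\langle hH_jP_j\rangle .$$

*(i)* These $P_j$ are functions of $H_j$, and they are positive definite when $\eta H_j\prec2I$. The derivation of (9) and (10) used only these two facts. The matrix $M(1)=hH$ has a negative eigenvalue, and $M(z)\to I$ as $z\to\infty$. So $M(z)$ is singular for some real $z>1$.

*(ii)* Let $h=1$. As $E\to\infty$, the matrices $P_j$ tend to $p(H_j)$. It suffices to find clients for which all roots of the limiting recursion (12) lie inside the unit disc. We exploit the fact that a product of three positive definite matrices can have eigenvalues with negative real part (see Ballantine 1968).

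Take unit vectors $e_1,e_2$ at an angle of $45^\circ$. Start from the four Hessians $\pm\alpha\,e_1e_1^\top$ and $\pm2\alpha\,e_2e_2^\top$, whose mean is zero. With $\alpha_i=i\alpha$,

$$B:=I+N=I-\tfrac12\sum_{i=1}^2(\cosh\alpha_i-1)\,e_ie_i^\top,\qquad P=I+\tfrac12\sum_{i=1}^2\Big(\frac{\sinh\alpha_i}{\alpha_i}-1\Big)e_ie_i^\top .$$

The ratio $(\sinh(t)/t-1)/(\cosh t-1)$ is strictly decreasing for $t>0$, because the ratios $1/(2k+1)$ of the Taylor coefficients decrease. Since $e_1e_1^\top$ and $e_2e_2^\top$ do not commute, $B$ and $P$ do not commute for any $\alpha>0$.

Let $\alpha_0$ be the first value at which $B$ is singular. There its kernel is spanned by a unit vector $e$. This vector is not an eigenvector of $P$, since otherwise the two matrices would commute. We can therefore choose $w$ with $(w^\top e)(e^\top Pw)<0$.

As $\alpha\uparrow\alpha_0$, we have $\lambda_{\min}(B)B^{-1}\to ee^\top$. Fix $\alpha<\alpha_0$ so close to $\alpha_0$ that $w^\top B^{-1}Pw<0$. Adding a small multiple of $I$ to $ww^\top$ gives a matrix $\Sigma\succ0$ with $\operatorname{tr}(B^{-1}P\Sigma)<0$. The determinant of $B^{-1}P\Sigma$ is positive, so its eigenvalues $\beta_1,\beta_2$ both have negative real part.

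Now subtract $\epsilon\Sigma$ from every client Hessian, and take $\mathcal L_j=\frac12\omega^\top H_j\omega$. The mean loss is $-\frac\epsilon2\omega^\top\Sigma\omega$. The recursion (12) is exact, with characteristic equation

$$\det\big[(z-1)(zI+N_\epsilon)-\epsilon P_\epsilon\Sigma\big]=0 .$$

As $\epsilon\downarrow0$, two roots tend to the eigenvalues of $I-B$, which lie in $[0,1)$. For the other two, substitute $z=1+\epsilon\beta$ and divide by $\epsilon^2$. The resulting polynomial converges locally uniformly to $\det(\beta B-P\Sigma)$. By Hurwitz's theorem, these roots are $1+\epsilon\beta_i+o(\epsilon)$.

For small $\epsilon$, all four roots lie inside the unit disc. Hence $\omega_t$ converges to the maximizer $0$ from every initial state. ∎
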